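# MANIFOLD FITTING UNDER UNKNOWN NOISE: A HARMONIC SUBSPACE-CONSTRAINED APPROACH

Claude

*Autonomous unpublished manuscript*

High-dimensional data often lie near a low-dimensional manifold, but the noise that separates them from it is seldom known and need not be the same everywhere. We propose a harmonic subspace-constrained estimator (H-SCRE) for noise whose law is unknown, varies with position, and may have only finitely many moments. First, we bound its Hausdorff error by two sampling terms and a floor determined by the harmonic moments of the noise. The estimator runs in time polynomial in the sample size and adapts to the level and anisotropy of the noise. Second, we prove that the bound is minimax optimal, up to constants, for every sample size and every noise level $\sigma\le1$. The floor is a limit of identifiability and also applies to the average margin. Third, on spheres with Gaussian noise, we replace the constant-factor gain of the local ridge estimator of Yao and Zhai by an arbitrarily high power of $\sigma$.

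*Keywords and phrases:* Manifold fitting, ridge estimation, harmonic polynomials, position-dependent noise, minimax rate.

## 1. Introduction

Many high-dimensional data sets concentrate near a manifold of much lower dimension. Manifold fitting seeks this manifold as a subset of the ambient space. We observe independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\xi, \tag{1}$$

where $X$ lies on an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, $1\le d<D$, and the noise $\xi$ has size $\sigma$. The goal is a finite set $\hat{\mathcal G}$ close to $\mathcal M$. Much of the theory takes $\xi$ to be isotropic Gaussian and independent of $X$. We determine the best possible accuracy when both requirements are replaced by moment conditions.

**1.1. *H-SCRE vs l-SCRE.*** Yao and Zhai (2021) study the subspace-constrained ridge estimator (SCRE) and a version with a truncated kernel (*l*-SCRE). Their Theorem 3.5 states that truncation multiplies the bounds on the average margin and the Hausdorff distance by $\ell^{(D+2)/(D+6)}$, for some $\ell\in(0,1]$. The order of the Hausdorff bound remains $(\log n/n)^{2/(D+8)}$. Their analysis also identifies $\mathcal M$ with a density ridge. Under (1), the ridge of the observed density differs from $\mathcal M$, by order $\sigma^2$ even on a sphere. Our bounds concern $\mathcal M$ itself, and their exponents do not involve $D$.

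**1.2. *H-SCRE in a Nutshell.*** Two informal observations guide the paper. The first is that centred noise can imitate curvature. Let $\mathcal M$ be the horizontal axis in the plane, and let the noise at $(u,0)$ be $\pm\sigma(\sin(u/b),1)$ with equal probabilities. The mean height of the observations with abscissa $u$ is about $-(\sigma^2/b)\cos(u/b)$. For $b=\sigma^{2/3}$, this is a curve of bounded curvature at distance $\sigma^{4/3}$ from $\mathcal M$.

The second is that spherically symmetric noise does not change the expectation of a harmonic polynomial, even if its radial law depends on $X$. No compactly supported kernel is harmonic, but a kernel can be harmonic to any finite order along a given surface. H-SCRE builds such a kernel along its current fit and uses it to move the fit in the normal directions. It then halves the bandwidth and repeats.

**1.3. *Main Contributions.***

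1. We determine the minimax Hausdorff risk for $C^\beta$ manifolds in terms of the size and spatial regularity of the harmonic moments of the noise (Theorem 4.2). If those of degrees $1,\dots,m$ vanish, the risk has order
$$\Big(\frac{\log n}{n}\Big)^{\beta/d}+\Big(\frac{\sigma^2\log n}{n}\Big)^{\beta/(2\beta+d)}+\sigma^{\beta(m+1)/(\beta+m)}.$$
2. One explicit estimator attains these rates without knowing $\sigma$ or the harmonic moments (Theorem 3.4).
3. We construct congruent, uniformly sampled manifolds that generate exactly the same data distribution and are separated by the floor (Theorem 4.1).
4. On spheres with Gaussian noise, we improve on the actual errors of SCRE and *l*-SCRE by any prescribed power of $\sigma$ (Theorem 4.3).

**1.4. *Notations.*** Fix $\beta\ge2$, $L\ge1$, an integer $m\ge1$, and a number $q$ with $q\ge m+1$ and $q>d$.

| Symbol | Meaning |
|---|---|
| $B(x,r)$, $\mathcal T_x$ | Euclidean ball; tangent space of $\mathcal M$ at $x$ |
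| $k$ | the degree $\lceil\beta\rceil-1$ |
| $\mathcal H_j$ | homogeneous harmonic polynomials of degree $j$ on $\mathbb R^D$ |
| $C^a$, $a>0$ | bounded derivatives up to order $\lceil a\rceil-1$, the highest being Hölder with exponent $a+1-\lceil a\rceil$ |
| $C^0$ | bounded measurable functions, with the supremum norm |
| $\chi$ | a smooth radial cutoff with values in $[0,1]$, equal to 1 on $B(0,1/2)$ and 0 outside $B(0,1)$ |

Constants $c,C$ depend only on $d,D,\beta,m,q,L$. Those in the theorems, and $C(\Lambda')$ in Lemma 3.3, may also depend on the exponent $\alpha$ introduced below.

**1.5. *Related Work.*** For Gaussian noise, Genovese et al. (2014) place the density ridge within $O(\sigma^2\log(1/\sigma))$ of $\mathcal M$. Yao et al. (2023) attain this order, while Fefferman et al. (2019) and Li and Yao (2026) attain $O(\sigma^2)$. Qiao and Yao (2026) prove the bound $O_P(h^2+\sigma^2+h\sqrt{\log n/(nh^d)})$ for a log-density ridge with bandwidth $h$. They show that it is minimax for $C^2$ manifolds when $\sigma\asymp(\log n/n)^{1/(d+2)}$. They also describe work of Zhu et al. that cancels the leading curvature bias by combining smoothing scales. If the Gaussian law is known exactly, deconvolution is consistent at a logarithmic rate (Genovese et al., 2012).

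For position-dependent noise, Aamari and Levrard (2019) obtain $(\log n/n)^{\beta/d}+\sigma$ by local polynomials, with integer $\beta$ and bounded normal noise. Puchkin and Spokoiny (2022) treat $C^2$ manifolds with bounded centred noise, under conditions tying its size and tangential component to $n$. For $\beta=2$, lower bounds of the order of our two sampling terms are due to Kim and Zhou (2015) and to Puchkin and Spokoiny (2022).

Several of our tools are borrowed. Coarse-to-fine refinement follows Puchkin and Spokoiny (2022), and iterated local polynomial fitting appears in Aizenbud and Sober (2021). Correcting estimating equations for measurement error is classical (Stefanski, 1989), and our recursion is the Cauchy–Kovalevskaya expansion for Laplace's equation. We also use the median of means (Nemirovsky and Yudin, 1983), an acceptance rule in the spirit of Lepskii (1990), and oscillating alternatives as in Genovese et al. (2012).

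## 2. Manifold Estimation

**2.1. *Model Definition.***

**ASSUMPTION 2.1.** *The set $\mathcal M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary. For each $x\in\mathcal M$, the set $\mathcal M-x$ agrees in $B(0,1/L)$ with the graph of a map $g_x:\mathcal T_x\to\mathcal T_x^\perp$ satisfying $g_x(0)=0$, $\nabla g_x(0)=0$ and $\|g_x\|_{C^\beta}\le L$. The law $\mu$ of $X$ has a density $f$ on $\mathcal M$ with $1/L\le f\le L$.*

A *frame* $(z,Q)$, with $Q$ orthogonal, gives coordinates $(u,v)=Q^T(y-z)\in\mathbb R^d\times\mathbb R^{D-d}$. The area formula and the inverse function theorem give two standard facts.

* **(G1)** We have $\mu(B(y,r))\le Cr^d$ for all $y,r$, and $\mu(B(x,r))\ge cr^d$ for $x\in\mathcal M$ and $r\le1$.
* **(G2)** There are constants $r_1,L_1$ with the following property. Suppose $|z-x|\le a$ for some $x\in\mathcal M$, and the $u$-plane makes an angle at most $a'$ with $\mathcal T_x$, where $a,a'\le c$. Then $\mathcal M$ agrees in $B(z,r_1)$ with a graph $v=g(u)$, where $\|g\|_{C^\beta}\le L_1$, $|g(0)|\le Ca$ and $|\nabla g(0)|\le C(a+a')$.

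We call a frame as in (G2) a *chart*. In a chart, $T$ denotes the Taylor polynomial of $g$ at 0 of degree $k$, and $x^*=z+Q(0,g(0))$.

The $C^\alpha(\mathcal M)$ norm of a function is the supremum of its $C^\alpha$ norms in the parametrizations $u\mapsto x+u+g_x(u)$, $|u|\le1/(2L)$. Let

$$0<\sigma\le1,\qquad 0\le\alpha\le\beta-1,\qquad 0\le\eta_1\le\dots\le\eta_m\le1.$$

**ASSUMPTION 2.2.** *The noise satisfies $\mathrm E(|\xi|^q\mid X)\le\sigma^q$. For $1\le j\le m$ and each $H\in\mathcal H_j$ bounded by 1 on the unit sphere, the harmonic moment*

$$\Theta_H(x)=f(x)\,\mathrm E(H(\xi)\mid X=x)$$

*has a version with $\|\Theta_H\|_{C^\alpha(\mathcal M)}\le L\eta_j\sigma^j$.*

Write $\mathcal P=\mathcal P(\sigma,\alpha,\eta)$ for the laws of $(X,\xi)$ satisfying both assumptions.

**REMARK.** The number $\eta_j$ measures anisotropy of order $j$. Centred noise allows $\eta_1=0$. If the conditional covariance is also a multiple of the identity, we may take $\eta_2=0$. Conditionally spherical noise, including isotropic Gaussian noise, allows $\eta=0$. When $\alpha=0$, neither $f$ nor the noise law needs to vary continuously.

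**2.2. *Error Measurement.*** We use the two-sided Hausdorff distance $\mathrm{Haus}(\hat{\mathcal G},\mathcal M)$ and the average margin

$$\mathrm{Marg}(\hat{\mathcal G},\mathcal M)=|\hat{\mathcal G}|^{-1}\sum_{y\in\hat{\mathcal G}}\mathrm{dist}(y,\mathcal M).$$

The one-sided Hausdorff distance used by Yao and Zhai lies between them.

Put $\kappa_j=(j-1-\alpha)_+$ for $j\le m$, and put $\kappa_{m+1}=m$ and $\eta_{m+1}=1$. Define

$$\rho_\infty=\max_{1\le j\le m+1}(\eta_j\sigma^j)^{\beta/(\beta+\kappa_j)}, \tag{2}$$

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\beta/d}+\Big(\frac{\sigma^2\log n}{n}\Big)^{\beta/(2\beta+d)}+\rho_\infty. \tag{3}$$

**EXAMPLE.** Setting every unrestricted $\eta_j$ equal to 1 gives the following floors.

| Conditional law of the noise | $\rho_\infty$ |
|---|---|
| unrestricted mean | $\sigma$ |
| centred; $\alpha=0$ | $\sigma^{2\beta/(\beta+1)}$ |
| centred; $\alpha\ge1$ and $(\beta-2)(m-1)\ge2$ | $\sigma^2$ |
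| centred with scalar covariance; $\alpha=0$ and $m\ge2$ | $\sigma^{3\beta/(\beta+2)}$ |
| harmonic moments of degrees $1,\dots,m$ vanish | $\sigma^{(m+1)\beta/(\beta+m)}$ |

## 3. H-SCRE

In the terminology of Yao and Zhai, a subspace-constrained method moves each starting point under an attraction force, within an estimated normal space. We keep this structure and replace the density gradient by a harmonic force.

**3.1. *The Harmonic Kernel.*** Fix a frame and a polynomial map $P:\mathbb R^d\to\mathbb R^{D-d}$ of degree at most $k$. Write $w=v-P(u)$. For a smooth function $\psi(u)$ and a coordinate $l\le D-d$, set $a_0=0$, $a_1=\psi$, and

$$a_{i+2}=\frac{(i+1)(2\nabla P_l\cdot\nabla a_{i+1}+a_{i+1}\Delta P_l)-\Delta a_i}{(i+1)(i+2)(1+|\nabla P_l|^2)},\qquad S_l[\psi]=\sum_{i=1}^m a_i(u)w_l^i. \tag{4}$$

**LEMMA 3.1.** *For $1\le j\le m$, the term of degree $j$ in the Taylor expansion of $S_l[\psi]$ at $(u,P(u))$ belongs to $\mathcal H_j$. Its coefficients in a fixed basis have the form $\sum_{|\gamma|\le j-1}c_\gamma(u)\partial^\gamma\psi(u)$, where $c_\gamma$ is smooth in $u$ and in the coefficients of $P$.*

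The proofs for this section are in Appendix A.

For a bandwidth $h$ and multi-indices $|\nu|,|\nu'|\le k$, put $\psi_\nu(u)=(u/h)^\nu\chi(u/h)$ and define

$$F_{\nu l}=h^{-1}\chi(w/h)S_l[\psi_\nu],\qquad W_{\nu\nu'}=\chi(w/h)\psi_\nu(u)(u/h)^{\nu'}.$$

Split the sample into $\lceil C_0\log n\rceil$ equal blocks, discarding any remainder. Let $\mathrm{med}(\Phi)$ be the median of the block averages of a function $\Phi$. Entry by entry, set $\hat F=h^{-d}\mathrm{med}(F)$ and $\hat W=h^{-d}\mathrm{med}(W)$. The proposed update of $P$ is

$$U(u)=h\sum_{|\nu|\le k}(\hat W^{-1}\hat F)_\nu\,(u/h)^\nu, \tag{5}$$

where the subscript selects a row. We write $\|P\|_h$ for the Euclidean norm of the coefficients of $t\mapsto P(ht)$. Thus $|P(0)|\le\|P\|_{h/2}\le\|P\|_h$.

**3.2. *Parameter Setup.*** The tuning constants $c_0,C_0,h_0,\Lambda$ depend only on $d,D,\beta,m,q,L$ and are fixed in Appendix A. With $K(y)=(1-|y|^2)_+$, define

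$$\hat p(y)=\frac1{nh_0^{2d}}\sum_iK\Big(\frac{Y_i-y}{h_0^2}\Big),\qquad J(y)=\frac1{nh_0^{d+2}}\sum_iK\Big(\frac{Y_i-y}{h_0}\Big)(Y_i-y)(Y_i-y)^T.$$

1. *Determine the subspaces.* Retain the observations $y$ with $|y|\le2L$ and $\hat p(y)\ge c_0$. For each, let the columns of $Q$ be orthonormal eigenvectors of $J(y)$, in decreasing order of eigenvalue.
2. *Place the starting points.* Use all frames $(z,Q)$ with $z=y+Q(a,0)$, where $a\in n^{-\beta/d}\mathbb Z^d$ and $|a|\le2h_0^2$.
3. *Iterate.* In each frame, start from $P^{(0)}=0$. For $i=0,1,\dots$, while $h_i=2^{-i}h_0\ge n^{-1/d}$, compute (5) from $P^{(i)}$ and $h_i$. Set $P^{(i+1)}=P^{(i)}+U$ if $\hat W$ is invertible and $\|U\|_{h_i}\le2\Lambda h_i^\beta$. Otherwise set $P^{(i+1)}=P^{(i)}$.
4. *Output.* Let $\hat{\mathcal G}_H$ consist of the points $z+Q(0,P(0))$, where $P$ is the last iterate in the frame.

If no observation is retained or the blocks are empty, return $\{0\}$. There are $O(n^{1+\beta})$ frames and $O(\log n)$ updates in each, so the cost is polynomial in $n$.

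**LEMMA 3.2.** *There are constants $c_0,C_2$ such that, for every small enough $h_0$, the following holds with probability at least $1-n^{-\beta}$ when $\sigma\le\sigma_0(h_0)$ and $n\ge n_0(h_0)$. Every starting frame is a chart with $\|T\|_{h_0}\le C_2h_0^2$, and the corresponding points $x^*$ form a $Cn^{-\beta/d}$-dense subset of $\mathcal M$.*

**3.3. *Upper Bound of the One-Step Error.*** In a chart, put

$$\delta=\frac{\|T-P\|_h}{h}+h^{\beta-1},\qquad s=\frac\sigma h,\qquad \tau=\sqrt{\frac{\log n}{nh^d}}.$$

**LEMMA 3.3.** *There are constants $C_0,c_1,C_1$, independent of $h_0$ and $\Lambda$, such that the following holds for $n\ge C$ with probability at least $1-n^{-\beta}$. Consider any chart, any bandwidth $h=h_i$, and any $P$ whose coefficients are bounded by a number $\Lambda'\le n$. If*

$$|g(0)|+|\nabla g(0)|+h+\delta+s+\tau\le c_1, \tag{6}$$

*then $\hat W$ is invertible and*

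$$\|T-P-U\|_h\le C_1\Big\{h^\beta+(\delta+s+\tau)\|T-P\|_h+\frac{\sigma^{m+1}}{h^m}+\sigma\tau\Big\}+C(\Lambda')\sum_{j=1}^m\frac{\eta_j\sigma^j}{h^{\kappa_j}}. \tag{7}$$

**3.4. *Estimator Analysis.*** By (7), the iteration improves the fit until $h$ is of order $\rho_n^{1/\beta}$. Below that scale, the acceptance rule limits the total remaining movement to $O(\rho_n)$. The estimator therefore does not need to know where this scale is.

**THEOREM 3.4.** *For every $n\ge2$ and every law in $\mathcal P(\sigma,\alpha,\eta)$, with probability at least $1-2n^{-\beta}$,*

$$\mathrm{Marg}(\hat{\mathcal G}_H,\mathcal M)\le\mathrm{Haus}(\hat{\mathcal G}_H,\mathcal M)\le C\rho_n.$$

*The same bound holds in expectation. The estimator does not depend on $\sigma$, $\alpha$ or $\eta$.*

**REMARK.** Suppose the noise is Gaussian and $\beta>2$, and choose $m$ with $(\beta-2)(m-1)>2$. When $n\gtrsim\sigma^{-(d+2)}\log(1/\sigma)$, every term of (3) is $O(\sigma^{2+c})$. At this sample size, the bound of Qiao and Yao (2026) is $O_P(\sigma^2)$.

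## 4. Optimality of H-SCRE

In this section $L\ge L_0(d,D,\beta)$, so that Assumption 2.1 admits small perturbations of a fixed sphere and a fixed torus. The proofs are in Appendix B.

**4.1. *The Non-Identifiability Phenomenon.*** Let $R_\theta$ denote rotation by $\theta$ in the first two coordinates. The class $\mathcal P$ is invariant under these rotations.

**THEOREM 4.1.** *There is a law in $\mathcal P(\sigma,\alpha,\eta)$, with $X$ uniform on $\mathcal M$, such that $R_\theta Y$ has the same distribution for all $\theta$, while*

$$\frac1{2\pi}\int_0^{2\pi}\mathrm{dist}(y,R_\theta\mathcal M)\,d\theta\ge c\rho_\infty\qquad\text{for every }y\in\mathbb R^D.$$

*If $\eta=0$, all conditional moments of $\xi$ up to order $m$ equal those of one fixed isotropic Gaussian law.*

Thus even unlimited data cannot locate a single point of the manifold to within a smaller order than $\rho_\infty$. When $\eta=0$, knowing all noise moments up to order $m$ does not help.

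**THEOREM 4.2.** *For all $n\ge2$ and all $\sigma,\alpha,\eta$ as in Section 2.1,*

$$c\rho_n\le\inf_{\hat{\mathcal G}}\sup_{\mathcal P}\mathrm E\,\mathrm{Haus}(\hat{\mathcal G},\mathcal M)\le C\rho_n,\qquad c\rho_\infty\le\inf_{\hat{\mathcal G}}\sup_{\mathcal P}\mathrm E\,\mathrm{Marg}(\hat{\mathcal G},\mathcal M)\le C\rho_n.$$

**REMARK.** The proof of Theorem 4.1 also works with a compactly supported radial density in place of the Gaussian. Hence the floor $\sigma^{4/3}$ for $C^2$ manifolds persists under bounded centred noise. In the extreme case (A4.2) of the arXiv version of Puchkin and Spokoiny (2022), the stated rate can be as small as $\sigma^{3/2}$, up to logarithms. That case therefore appears to need a restriction on how the noise varies along $\mathcal M$.

**4.2. *Ridge-Improvement Justification.*** Yao and Zhai test their estimators on the circle and the sphere. For these examples we can compare actual errors.

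**THEOREM 4.3.** *Let $X$ be uniform on a unit $d$-sphere, and let $\xi\sim N(0,\varsigma^2I_D)$ be independent of $X$, with $\varsigma$ fixed and small enough. Run SCRE or l-SCRE with a Gaussian kernel and deterministic parameters satisfying $h\to0$, $nh^{D+4}/\log n\to\infty$ and $h\le r\le\infty$. An increasing concave transformation of the density is allowed. With probability tending to one, every nonempty finite set $\hat{\mathcal G}$ of the resulting ridge points satisfies $\mathrm{Marg}(\hat{\mathcal G},\mathcal M)\ge d\varsigma^2/8$ and*

$$\mathrm{Haus}(\hat{\mathcal G}_H,\mathcal M)\le C\varsigma^{\frac{\beta(m+1)}{\beta+m}-2}\,\mathrm{Marg}(\hat{\mathcal G},\mathcal M).$$

**REMARK.** Since the average margin is the smaller loss, this comparison holds for both losses. The exponent becomes arbitrarily large as $\beta$ and $m$ increase.

## 5. Discussion

For smooth manifolds, the familiar accuracy $\sigma^2$ is the true limit under centred noise with smoothly varying anisotropy. It is unattainable when an anisotropic covariance may vary arbitrarily, and it is surpassed when enough harmonic moments vanish.

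Optimality here refers to the classes $\mathcal P$. Exactly Gaussian noise permits more, including accuracy $\sigma^2$ for $\beta=2$ and consistency at fixed $\sigma$. Our bounds on the average margin match only when the floor dominates (3). The estimator needs $d$, $\beta$ and $L$, and its constants depend on $D$. We have not studied practical tuning.

## APPENDIX A: PROOFS FOR SECTION 3

**A.1. Proof of Lemma 3.1.** For a function $a(u)$, direct differentiation gives

$$\Delta(aw_l^i)=(\Delta a)w_l^i-i(2\nabla P_l\cdot\nabla a+a\Delta P_l)w_l^{i-1}+i(i-1)(1+|\nabla P_l|^2)aw_l^{i-2}.$$

By (4), the coefficients of $w_l^0,\dots,w_l^{m-2}$ in $\Delta S_l[\psi]$ vanish. All derivatives of $\Delta S_l[\psi]$ of order at most $m-2$ therefore vanish at $w=0$. This proves harmonicity of the Taylor terms.

By induction, $a_i$ is obtained from $\psi$ by a linear differential operator of order at most $i-1$ with smooth coefficients. In a derivative of order $j$ of $a_iw_l^i$, a term survives at $w=0$ only if at least $i$ derivatives fall on $w_l^i$. It then involves at most $(j-i)+(i-1)=j-1$ derivatives of $\psi$. ∎

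**A.2. Proof of Lemma 3.2.** Put $r=h_0^2$. Let $p^0,J^0$ be the expectations of $\hat p,J$ with $Y$ replaced by $X$. The summands are bounded and Lipschitz, with constants depending on $h_0$. Hoeffding's inequality on a $1/n$-net gives, with probability at least $1-n^{-\beta}/2$,

$$\sup_{|y|\le2L}\big(|\hat p-p^0|+\|J-J^0\|\big)(y)\le C(h_0)\big(\sigma+\sqrt{\log n/n}\big).$$

We have $p^0(y)=0$ if $\mathrm{dist}(y,\mathcal M)\ge r$. By (G1), there is a constant $c_0$ with $p^0(y)\ge2c_0$ if $\mathrm{dist}(y,\mathcal M)\le r/2$. Choose $\sigma_0\le r/16$ and $n_0$ so that the displayed error is below $\min(c_0,h_0)$.

By (G1) and Markov's inequality, $\mathrm P(Y\in B(x,r/4))\ge cr^d$ for $x\in\mathcal M$. Apply this on an $r/4$-net of $\mathcal M$. For large $n_0$, with probability at least $1-n^{-\beta}/2$, every ball $B(x,r/2)$ with $x\in\mathcal M$ contains an observation. The retained set is then within Hausdorff distance $r$ of $\mathcal M$.

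Let $y$ be retained, and take $x\in\mathcal M$ with $|x-y|\le r$. Let $\Pi$ project onto $\mathcal T_x$. For $X\in B(y,h_0)$, we have $|(I-\Pi)(X-y)|\le Ch_0^2$. Hence $\|J^0-\Pi J^0\Pi\|\le Ch_0$. Integrating over the graph of $g_x$ above $B(0,h_0/2)$ gives $\Pi J^0\Pi\succeq c\Pi$. By the Davis–Kahan theorem, the $u$-plane makes an angle $O(h_0)$ with $\mathcal T_x$.

Each starting point generated by $y$ is within $3h_0^2$ of $x$. Thus (G2) gives a chart with $|g(0)|\le Ch_0^2$ and $|\nabla g(0)|\le Ch_0$, so $\|T\|_{h_0}\le C_2h_0^2$.

Finally, each point of $\mathcal M$ lies above some $|u|\le h_0^2$ in the chart $(y,Q)$ of a retained observation. Rounding $u$ to the lattice moves this point along the graph by $O(n^{-\beta/d})$, to one of the points $x^*$. ∎

**A.3. Proof of Lemma 3.3.** In Steps 1–4, the chart and $P$ are deterministic. Write $t=u/h$, and define the matrix $e$ by

$$(T-P)(ht)=h\sum_\nu e_\nu t^\nu.$$

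*Step 1: size of the kernels.* Let $\tilde P(t)=(P(ht)-P(0))/h$. By (6), its coefficients are $O(c_1)$. The recursion (4) respects scaling: $a_i(u)=h^{1-i}\tilde a_i(t)$, where $\tilde a_i$ is generated by $\tilde P$ and $t^\nu\chi(t)$. Consequently,

$$\|\nabla^iF\|_\infty+\|\nabla^iW\|_\infty\le Ch^{-i},\qquad 0\le i\le m+1, \tag{8}$$

with $C$ independent of $\Lambda'$. For small $c_1$, both kernels are supported in $B(x^*,2h)$.

Call $X$ *near* if $|X-x^*|\le4h$. Near points lie on the graph of $g$ and have probability $O(h^d)$. They include the whole graph above $|u|\le h$.

*Step 2: noiseless expectations.* At a near point, Taylor's theorem gives

$$w/h=\sum_\nu e_\nu t^\nu+O(h^{\beta-1})=O(\delta).$$

Thus $\chi(w/h)=1$ and $F_{\nu l}(X)=\psi_\nu(u)w_l/h+O(\delta^2)$. With $\Gamma=h^{-d}\mathrm EW(X)$, it follows that

$$h^{-d}\mathrm EF(X)=\Gamma e+O(h^{\beta-1}+\delta^2). \tag{9}$$

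The matrix $\Gamma$ is the Gram matrix of the monomials $t^\nu$ for a weight at least $\chi(t)/L$. Hence $\Gamma\succeq cI$.

*Step 3: distant points.* If $|X-x^*|>2^ih$ with $i\ge2$, reaching $B(x^*,2h)$ requires $|\xi|\ge2^{i-1}h$. By (G1), Markov's inequality and $q>d$,

$$\mathrm P\big(X\text{ is not near},\,Y\in B(x^*,2h)\big)\le C\sum_{i\ge2}(2^ih)^d(2^{-i}s)^q\le Ch^ds^{m+1}. \tag{10}$$

*Step 4: the effect of noise.* For near $X=(u,g(u))$, expand $F(X+\xi)$ to order $m$. By (8), the conditional mean of the remainder is $O(s^{m+1})$. In the terms of degrees $1,\dots,m$, replace the derivatives at $X$ by those at $(u,P(u))$. The two points are $O(h\delta)$ apart, so this costs $O(\delta s)$.

In a neighbourhood of $(u,P(u))$, we have $F_{\nu l}=h^{-1}S_l[\psi_\nu]$. By Lemma 3.1, the contribution of degree $j$ to $h^{-d}\mathrm EF_{\nu l}(Y)$ is now a sum of boundedly many terms

$$h^{-d-1}\int c_\gamma(u)\,\Theta_H(u,g(u))\,\mathcal J(u)\,\partial^\gamma\psi_\nu(u)\,du,\qquad|\gamma|\le j-1. \tag{11}$$

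Here $H\in\mathcal H_j$ is normalized as in Assumption 2.2, and $\mathcal J=\det(I+\nabla g^T\nabla g)^{1/2}$.

Since $\alpha\le\beta-1$, the product $c_\gamma\Theta_H\mathcal J$ has $C^\alpha$ norm at most $C(\Lambda')\eta_j\sigma^j$ on $|u|\le h$. Put $a=\min(\alpha,|\gamma|)$. The product is within $C(\Lambda')\eta_j\sigma^jh^a$ of a polynomial of degree less than $a$, taken to be zero if $a=0$. This polynomial integrates to zero against $\partial^\gamma\psi_\nu$. As $\int|\partial^\gamma\psi_\nu|\le Ch^{d-|\gamma|}$, the absolute value of (11) is at most $C(\Lambda')\eta_j\sigma^jh^{-1-\kappa_j}$.

Write $\mathcal B=\sum_{j\le m}\eta_j\sigma^jh^{-\kappa_j}$. Together with (9) and (10), this proves

$$\|h^{-d}\mathrm EF(Y)-\Gamma e\|\le C(h^{\beta-1}+\delta^2+\delta s+s^{m+1})+C(\Lambda')\mathcal B/h. \tag{12}$$

For near $X$, (8) also gives $|F(Y)|\le C(\delta+|\xi|/h)$ and $|W(Y)-W(X)|\le C|\xi|/h$. Using (10) again,

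$$\|h^{-d}\mathrm EW(Y)-\Gamma\|\le Cs,\quad \mathrm E|F(Y)|^2\le Ch^d(\delta+s)^2,\quad \mathrm E|W(Y)|^2\le Ch^d. \tag{13}$$

*Step 5: sampling error.* Let $b_n=\lceil C_0\log n\rceil$. For a fixed function $\Phi$, Chebyshev's inequality shows that a block average deviates from $\mathrm E\Phi$ by more than $2(\mathrm E\Phi^2/\lfloor n/b_n\rfloor)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b_n/8}$.

Consider all entries of $F$ and $W$ with $|z|\le3L$, $Q$ orthogonal, $h=h_i\ge n^{-1/d}$, and coefficients of $P$ bounded by $n$. They are supported in $B(0,Cn)$, and the denominators in (4) are at least 1. They are therefore $n^C$-Lipschitz in $(z,Q,P)$ for the supremum norm. So this family has an $n^{-\beta-1}$-net with at most $n^C$ elements.

The quantities $\mathrm{med}(\Phi)$, $\mathrm E\Phi$ and $(\mathrm E\Phi^2)^{1/2}$ are 1-Lipschitz in $\Phi$ for that norm. For large $C_0$, a union bound gives, with probability at least $1-n^{-\beta}$ and simultaneously over the family,

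$$h^{-d}|\mathrm{med}(\Phi)-\mathrm E\Phi|\le C\tau(h^{-d}\mathrm E\Phi^2)^{1/2}+Ch^\beta.$$

This uniformity allows the chart and $P$ to depend on the data.

By (13), $\|\hat W-\Gamma\|\le C(\delta+s+\tau)$, so $\|\hat W^{-1}\|\le C$ for small $c_1$. Likewise, $\|\hat F-\Gamma e\|$ obeys the bound (12) with the additional term $C(\delta+s)\tau$. Finally,

$$\hat W^{-1}\hat F-e=\hat W^{-1}\{(\hat F-\Gamma e)-(\hat W-\Gamma)e\}.$$

Multiplying by $h$ and using $h\delta=\|T-P\|_h+h^\beta$ gives (7). ∎

**A.4. Proof of Theorem 3.4.** Enlarge $C_2$ so that $C_2\ge2^{\beta+3}C_1$, and set $\Lambda=C_2h_0^{2-\beta}\ge C_2$. Put $c_2=\min\{c_1,2^{-\beta-1}/C_1\}$. In a starting chart, consider the statement

$$\|T-P^{(i)}\|_{h_i}\le\Lambda h_i^\beta. \tag{14}$$

It implies $\delta\le(C_2+1)h_0$, and it bounds the coefficients of $P^{(i)}$ by $\Lambda'=\Lambda+C$. Choose $h_0$ so small that $3C_2h_0^2\le1$ and that, under Lemma 3.2 and (14), the first four terms of (6) sum to at most $c_2/2$.

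The accepted updates move any point by at most $\sum_i2\Lambda h_i^\beta\le1$. The output therefore always lies in $B(0,4L)$, and the loss is at most $5L$. If $\sigma>\sigma_0$ or $n<n_0$, then $\rho_n\ge c$ and the theorem follows. Otherwise, enlarging $n_0$ so that $n_0\ge\Lambda'$, we work on the events of Lemmas 3.2 and 3.3.

Put $h_*=A\rho_n^{1/\beta}$ with $A\ge1$. Since $\rho_\infty\ge\sigma^\beta$, definitions (2) and (3) show that every $h\ge h_*$ satisfies

$$s\le A^{-1},\quad\tau\le A^{-d/2},\quad\sigma^{m+1}h^{-m}\le h^\beta,\quad\sigma\tau\le h^\beta,\quad\mathcal B\le mA^{-\beta}h^\beta.$$

Choose $A$ so that $s+\tau\le c_2/2$ and $C(\Lambda')mA^{-\beta}\le C_1$. The algorithm does not use $A$.

Statement (14) holds for $i=0$ by Lemma 3.2. Suppose it holds at a scale $h_i\ge h_*$. Then Lemma 3.3 gives

$$\|T-P^{(i)}-U\|_{h_i}\le(4C_1+2^{-\beta-1}\Lambda)h_i^\beta\le\Lambda h_{i+1}^\beta.$$

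Hence $\|U\|_{h_i}\le2\Lambda h_i^\beta$. The update is accepted, and (14) holds for $i+1$.

Thus (14) holds at the first index $I$ with $h_I<h_*$. Later updates change $P(0)$ by at most $\sum_{i\ge I}2\Lambda h_i^\beta\le3\Lambda h_I^\beta$. Each output point is therefore within $4\Lambda A^\beta\rho_n$ of its point $x^*\in\mathcal M$. These points are $Cn^{-\beta/d}$-dense in $\mathcal M$, which proves the Hausdorff bound. The exceptional event contributes at most $10Ln^{-\beta}\le C\rho_n$ to the expectation. ∎

## APPENDIX B: PROOFS FOR SECTION 4

In B.1 and B.2, $\phi$ is the density of $N(0,\varsigma^2I_D)$. We choose $\varsigma\asymp\sigma$ so that $\int|y|^q\phi(y)\,dy=(\sigma/2)^q$.

**B.1. Proof of Theorem 4.1.** We corrugate a torus and adjust the noise so that the law of $Y$ becomes rotation invariant.

*Step 1: scales.* Let $j$ attain the maximum in (2). Put $b=\rho_\infty^{1/\beta}$ if $\kappa_j>0$, and $b=1$ otherwise. Set

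$$\varepsilon=c_*\rho_\infty,\qquad N=N_0\lceil1/b\rceil,\qquad\lambda=\varepsilon b^{j-1}\sigma^{-j}.$$

We fix the large integer $N_0$ first and the small constant $c_*$ afterwards. From (2),

$$\sigma\le b\le1,\qquad\varepsilon\le c_*b^\beta,\qquad\varepsilon/\sigma\le\lambda\le c_*,\qquad\lambda=c_*\eta_jb^\alpha\ \text{ if }j\le m. \tag{15}$$

*Step 2: the manifold.* Let $e_1,\dots,e_D$ be the standard basis. Let $\omega$ range over the unit sphere of $\mathrm{span}(e_1,e_3,\dots,e_{d+1})$, which is $\{\pm e_1\}$ if $d=1$. Define

$$r(t)=1+\varepsilon\cos Nt,\qquad\zeta=2e_1+\omega,\qquad\zeta_t=2e_1+r(t)\omega.$$

As $(t,\omega)$ varies, $R_t\zeta$ traces a fixed smooth manifold $\mathcal M_0$, and $R_t\zeta_t$ traces $\mathcal M$. Since $\varepsilon N^\beta\le c_*(2N_0)^\beta$, the manifold $\mathcal M$ is a small $C^\beta$ perturbation of $\mathcal M_0$. With its uniform law, it satisfies Assumption 2.1. In the coordinates $(t,\omega)$, that law has density

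$$f_0(t,\omega)=\frac{r(t)^{d-1}\sqrt{(2+r(t)\omega_1)^2+r'(t)^2}}{\mathrm{vol}(\mathcal M)}.$$

Write $O_*(a)$ for a smooth function of $(t,\omega)$ whose derivatives of each order $i\ge0$ are bounded by $C_iab^{-i}$. These constants may depend on $N_0$, but not on $c_*$. Because $\varepsilon\le b^2$, we have $r'^2=O_*(\varepsilon)$. Hence

$$f_0=(2+\omega_1)/\mathrm{vol}(\mathcal M)+O_*(\varepsilon).$$

*Step 3: Gaussian moments.* For each $\omega$, put $\phi_t(y)=f_0(t,\omega)\phi(y-\zeta_t)$, and let $\bar\phi$ be its average over $t$. Write $\bar y=(y-\zeta)/\sigma$. The moments of $\bar y$ under $\phi(y-\zeta_t)$ are fixed polynomials in $(\varepsilon/\sigma)\cos(Nt)\,\omega$. Thus, for every fixed multi-index $\nu$,

$$\int\bar y^\nu(\phi_t-\bar\phi)\,dy=O_*(\varepsilon/\sigma), \tag{16}$$

and for $\nu=0$ the bound improves to $O_*(\varepsilon)$.

For $|\nu|\le j-1$, define

$$p_\nu(y)=((y-\zeta)/b)^\nu,\qquad B_\nu(t)=\int p_\nu(\phi_t-\bar\phi)\,dy.$$

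The vector $B$ has period $2\pi/N$ and mean zero in $t$. By (16) and $\sigma\le b$, it is $O_*(\varepsilon/b)$.

*Step 4: an exact correction.* The generator of rotations, $\mathcal L=y_1\partial_2-y_2\partial_1$, preserves polynomials of degree at most $j-1$. Write $\mathcal Lp_\nu=\sum_{\nu'}\mathbf A_{\nu\nu'}p_{\nu'}$. The matrix $b\mathbf A$ is independent of $t$ and affine in $\omega$, with coefficients bounded independently of $N_0$.

On continuous mean-zero functions of period $2\pi/N$, let $\mathcal I$ denote the mean-zero antiderivative. Its operator norm is at most $2\pi/N\le2\pi b/N_0$. Fix $N_0$ so that $\|\mathcal I\mathbf A\|\le1/2$. Then $\gamma=(1+\mathcal I\mathbf A)^{-1}\mathcal IB$ is a periodic solution of

$$\partial_t\gamma+\mathbf A\gamma=B. \tag{17}$$

The operator $(1+\mathcal I\mathbf A)^{-1}$ commutes with $\partial_t$ and has bounded derivatives in $\omega$. Therefore $\gamma=O_*(\varepsilon)$.

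Choose smooth functions $\vartheta_\nu$, supported in the unit ball, with $\int y^{\nu'}\vartheta_\nu\,dy=\mathbf 1\{\nu=\nu'\}$ for $|\nu|,|\nu'|\le j-1$. Suitable polynomial multiples of $\chi$ have this property. Define

$$G_t(y)=\sigma^{-D}\sum_{|\nu|\le j-1}\gamma_\nu(t)(b/\sigma)^{|\nu|}\vartheta_\nu(\bar y),\qquad\tilde\phi_t=\bar\phi+(\partial_t-\mathcal L)G_t.$$

Then $\int p_\nu G_t\,dy=\gamma_\nu$. Since $\mathcal L$ is skew-adjoint, (17) gives

$$\int p_\nu\tilde\phi_t\,dy=\int p_\nu\phi_t\,dy,\qquad|\nu|\le j-1. \tag{18}$$

In the variable $\bar y$, the generator is $((2+\omega_1)/\sigma+\bar y_1)\partial_{\bar y_2}-\bar y_2\partial_{\bar y_1}$. Hence $\sigma^D(\partial_t-\mathcal L)G_t$ is a finite combination of fixed smooth functions of $\bar y$, supported in the unit ball, with coefficients $O_*(\lambda)$. On that ball, $\bar\phi\ge c\sigma^{-D}$. So $\tilde\phi_t\ge0$ for small $c_*$. Together with (15) and (16), this description also gives, for every fixed $\nu$,

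$$\int\bar y^\nu(\tilde\phi_t-\phi_t)\,dy=O_*(\lambda). \tag{19}$$

*Step 5: the noise.* Given $X=R_t\zeta_t$, let $R_{-t}Y$ have density $\tilde\phi_t/f_0$. This integrates to one by (18). The conditional moments of $\xi=Y-X$ up to order $j-1$ are those of $\phi$, again by (18). If $\eta=0$, then $j=m+1$, which proves the last assertion of the theorem. Moreover, for small $c_*$,

$$\mathrm E(|\xi|^q\mid X)\le(1+C\varepsilon)(\sigma/2+2\varepsilon)^q+C\lambda\sigma^q\le\sigma^q.$$

Let $H\in\mathcal H_i$ be normalized, with $1\le i\le m$. Its integral against $\phi$ is zero, so $\Theta_H=0$ if $i<j$. If $i\ge j$, then

$$\Theta_H(R_t\zeta_t)=\frac1{\mathrm{vol}(\mathcal M)f_0}\int H(R_t(y-\zeta_t))(\tilde\phi_t-\phi_t)\,dy.$$

The first factor in the integrand is a polynomial in $\bar y$ with coefficients $O_*(\sigma^i)$. By (19), $\Theta_H=O_*(\lambda\sigma^i)$. The coordinates $(t,\omega)$ are restrictions of fixed smooth maps defined near $\mathcal M_0$. Interpolation between integer derivatives and (15) therefore give

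$$\|\Theta_H\|_{C^\alpha(\mathcal M)}\le C\lambda b^{-\alpha}\sigma^i=Cc_*\eta_j\sigma^i\le L\eta_i\sigma^i.$$

Thus Assumption 2.2 holds.

*Step 6: invariance.* The density of $Y$ is $\iint\tilde\phi_t(R_{-t}y)\,dt\,d\omega$. The correction integrates to zero over $t\in[0,2\pi]$, because

$$\{(\partial_t-\mathcal L)G_t\}(R_{-t}y)=\frac{d}{dt}\{G_t(R_{-t}y)\}.$$

The density is therefore $\iint\bar\phi(R_{-t}y)\,dt\,d\omega$, which is invariant under every $R_\theta$.

*Step 7: separation.* Take $c_*$ so small that $\varepsilon\le1/16$ and $\varepsilon N\le1/2$. If $\mathrm{dist}(y,\mathcal M_0)>1/8$, then $\mathrm{dist}(y,R_\theta\mathcal M)\ge\varepsilon$ for every $\theta$.

Otherwise, let $t(y)$ be the polar angle of $(y_1,y_2)$, and let $\mathcal C$ be the circle $\{2R_te_1\}$. The function

$$\Psi_\theta(y)=\mathrm{dist}(y,\mathcal C)-1-\varepsilon\cos N(t(y)-\theta)$$

vanishes on $R_\theta\mathcal M$. The segment from $y$ to a nearest point of $R_\theta\mathcal M$ stays at distance at least $1/2$ from $\{y_1=y_2=0\}$. So $\Psi_\theta$ is 2-Lipschitz along it, and $\mathrm{dist}(y,R_\theta\mathcal M)\ge|\Psi_\theta(y)|/2$.

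The average over $\theta$ of $-\Psi_\theta(y)\cos N(t(y)-\theta)$ equals $\varepsilon/2$. The average distance is therefore at least $\varepsilon/4$. ∎

**B.2. Proof of Theorem 4.2.** Theorem 3.4 gives the upper bounds. The rotated models of Theorem 4.1 all have the same sample distribution. Averaging over $\theta$ shows that the worst-case expected margin of any estimator is at least $c\rho_\infty$. The same follows for the Hausdorff loss. It remains to obtain the two sampling terms, which we do by a standard many-bump argument.

For small $b$, choose $3b$-separated points $x_1,\dots,x_K$ on a unit $d$-sphere, with $K\asymp b^{-d}$. Let $V$ be uniform on this sphere, and put $\varepsilon=c_*b^\beta$. For $\theta\in\{0,1\}^K$, set

$$X=\Big\{1+\varepsilon\sum_i\theta_i\chi((V-x_i)/b)\Big\}V,$$

and add independent noise with density $\phi$. For small $c_*$, these models belong to $\mathcal P$. Their manifolds are pairwise at Hausdorff distance at least $\varepsilon$, so an estimate with error below $\varepsilon/2$ determines $\theta$.

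Give $\theta$ the uniform prior, and reveal $V_1,\dots,V_n$ to the statistician. The problem splits into $K$ independent tests between two Gaussian laws. With $\Phi$ the standard normal distribution function, the probability of recovering $\theta$ is at most

$$\mathrm E\prod_{i=1}^K\Phi(\sqrt{Z_i}/2),\qquad Z_i=\frac{\varepsilon^2}{\varsigma^2}\sum_{l=1}^n\chi((V_l-x_i)/b)^2. \tag{20}$$

First take $b=c(\log n/n)^{1/d}$, with $c$ so small that each cap $B(x_i,b)$ has probability at most $\log n/(4n)$. The expected number of empty caps is at least $Kn^{-1/2}\to\infty$. Their indicators are negatively correlated, so Chebyshev's inequality shows that some cap is empty with probability tending to one. Then (20) is at most $1/2+o(1)$.

Next take $b=(\sigma^2\log n/n)^{1/(2\beta+d)}$. Since $\sum_iZ_i\le n\varepsilon^2/\varsigma^2$, at least half of the $Z_i$ are at most $Cc_*^2\log n$. Using $1-\Phi(x)\ge ce^{-x^2}$, we bound (20) by $\exp(-cKn^{-Cc_*^2})$. Here $K\ge c(n/\log n)^{d/(2\beta+d)}$. For small $c_*$, the bound tends to zero uniformly in $\sigma\le1$.

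In both cases the minimax risk is at least $c\varepsilon$ for $n\ge n_0$. Smaller $n$ are covered by adjusting $c$, because the minimax risk is nonincreasing in $n$. ∎

**B.3. Proof of Theorem 4.3.** Let $p$ be the density of $Y$, and put $\mathcal U=\{y:\mathrm{dist}(y,\mathcal M)\le d\varsigma^2/8\}$. Centre the sphere at the origin. Differentiating the Gaussian convolution gives

$$\varsigma^2\frac{\nabla p}{p}(y)=\mathrm E(X-y\mid Y=y),\qquad\varsigma^4\frac{\nabla^2p}{p}(y)+\varsigma^2I=\mathrm E\big((X-y)(X-y)^T\mid Y=y\big).$$

Take $y\in\mathcal U$, with nearest point $x\in\mathcal M$. Given $Y=y$, the density of $X$ is proportional to $\exp(\kappa\,x\cdot X)$, where $\kappa=\varsigma^{-2}(1+O(\varsigma^2))$. The variable $\kappa(1-x\cdot X)$ has density proportional to $e^{-a}\{a(2-a/\kappa)\}^{d/2-1}$ on $(0,2\kappa)$. As $\varsigma\to0$, its mean tends to $d/2$ and its second moment stays bounded.

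By symmetry, $\mathrm E(X\mid Y=y)=\{1-(d/2+o(1))\varsigma^2\}x$. So $\nabla p(y)$ is nonzero and orthogonal to $\mathcal T_x$. The second-moment matrix is block diagonal, with tangential block $(1+o(1))\varsigma^2I_d$ and normal block $O(\varsigma^4)$. For fixed small $\varsigma$, the top $d$ eigenspace of $\nabla^2p(y)$ is therefore $\mathcal T_x$. The eigengap and $|\nabla p|$ are bounded below on the compact set $\mathcal U$.

Let $K_r(t)=e^{-|t|^2}\mathbf 1\{|t|\le r/h\}$, and define

$$\hat g(y)=\frac1{nh^{D+2}}\sum_iK_r\Big(\frac{Y_i-y}{h}\Big)(Y_i-y),\qquad\hat J(y)=\frac1{nh^{D+4}}\sum_iK_r\Big(\frac{Y_i-y}{h}\Big)(Y_i-y)(Y_i-y)^T.$$

At a ridge point of SCRE or *l*-SCRE, $\hat g$ lies in a top $d$ eigenspace of $\hat J$. A concave transformation replaces $\hat J$ by $\hat J-a\hat g\hat g^T$ with $a\ge0$. A top $d$ eigenspace of this matrix that contains $\hat g$ is also one of $\hat J$, as in Theorem 4.7 of Yao and Zhai (2021). It suffices to treat $\hat J$.

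Apply Bernstein's inequality on an $n^{-3}$-net of $\mathcal U$, bracketing the indicator between the radii $r\pm n^{-3}$. This shows that $\hat g$ and $\hat J$ are uniformly within $O_P(\sqrt{\log n/(nh^{D+4})})$ of their means. Taylor expansion of $p$ and radial symmetry then give, uniformly on $\mathcal U$,

$$\hat g=a_1\nabla p+o_P(1),\qquad\hat J=a_2\nabla^2p+a_3(y)I+o_P(1).$$

Here $a_3$ is a scalar. The numbers $a_1=\int K_r(t)t_1^2\,dt$ and $a_2=\int K_r(t)t_1^2t_2^2\,dt$ are bounded away from zero and infinity because $r\ge h$. By the eigengap, with probability tending to one there is no ridge point in $\mathcal U$. This proves the lower bound on the margin.

Finally, apply Theorem 3.4 with $\eta=0$ and $\sigma=C\varsigma$. As $n\to\infty$, it gives $\mathrm{Haus}(\hat{\mathcal G}_H,\mathcal M)\le C\varsigma^{\beta(m+1)/(\beta+m)}$ with probability tending to one. Combining the two bounds completes the proof. ∎
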